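# Robust Low-Rank Tensor Estimation in Sublinear Time via a Sparse t-SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times n\times N$ tensor whose Fourier slices have rank at most $r$ and total rank $s$ is specified by $O(ns)$ numbers. Standard estimators based on the tensor singular value decomposition (t-SVD) nevertheless spend time at least $n^2N$ per iteration. We show that the cost can be tied to the size of the answer. Suppose that the Fourier slices are $\mu$-incoherent and that a fraction $c/(\mu s)$ of every horizontal and lateral slice is corrupted arbitrarily. We recover the tensor to accuracy $\epsilon$, with entrywise error control, from $\widetilde O(\mu sn)$ entries in time $\widetilde O(\mu^2rsn\log(1/\epsilon))$. The tube length enters only through logarithms, the condition number does not enter, and neither the active frequencies nor their ranks need be known. From uniformly random entries, the same framework attains simultaneously the optimal corruption level and, up to a logarithm, the optimal sample size. With slightly more random entries, its running time is additive in the three dimensions.

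## 1 Introduction

Video, hyperspectral and network data are often modelled by transforming along the third mode and requiring the resulting frontal slices to have low rank. This is the t-SVD model of Kilmer and Martin (2011). Much of its power to compress comes from letting the ranks differ, so that a few frequencies carry most of the structure (Kilmer et al., 2021). This paper asks whether an estimator can exploit that compression in its running time.

### 1.1 Low-Rank Tensor Estimation

Let $\mathcal X_\star$ be an $n_1\times n_2\times N$ tensor whose transformed slices have ranks $r_\omega$. Its *tubal rank* is $r=\max_\omega r_\omega$ and its *total rank* is $s=\sum_\omega r_\omega$. Wu (2025) studies scaled gradient descent (ScaledGD) for the following tasks.

**Motivating examples.**

- *Tensor robust PCA (RPCA).* Recover $\mathcal X_\star$ from $\mathcal Y=\mathcal X_\star+\mathcal S_\star$, where $\mathcal S_\star$ is sparse and otherwise arbitrary.
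- *Robust tensor completion.* Do the same from a random subset of the entries of $\mathcal Y$. Ordinary completion is the case $\mathcal S_\star=0$.
- *Tensor regression.* Recover $\mathcal X_\star$ from linear measurements.

Wu's guarantees are expressed through $s$ and an incoherence condition averaged over the frequencies. The running time is not: an iteration costs order $n_1n_2Nr$, however small $s$ is and however few entries are seen. The sample size and corruption level also deteriorate polynomially with the condition number $\kappa$. We show that all three quantities can be governed by $s$.

### 1.2 Main Contributions

Our algorithm, *SparseTSVD*, stores the factors of the nonzero slices. Each round clips the residual, locates the few frequencies at which it is large, and corrects those slices from a small sample. It is a thresholding method rather than a variant of ScaledGD.

**Theoretical guarantees.** The table takes $n_1=n_2=n$, the unitary discrete Fourier transform (DFT) and $\mu$-incoherent slices. It omits constants, and also logarithms except in the outlier column. Section 3.1 explains the conversion of Wu's parameters.

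| | Entries used | Outlier fraction | Time per round |
|---|---|---|---|
| Wu, RPCA | $n^2N$ | $1/(\mu^2s^2\kappa^2N)$ | $n^2Nr$ |
| Wu, completion | $\mu^2s^2\kappa^4nN$, random | none | $n^2Nr$ |
| Theorem 1 | $\mu sn$, chosen | $1/(\mu s)$ | $\mu^2rsn$ |
| Theorem 2 | $\mu sn$, random | $1/(\mu s)$ | $\mu sn(s+N)$ |
| Theorem 3 | $(\mu s)^{1+1/(2k)}n$, random | $1/(\mu s)$ | $n(2\mu s)^{O(k)}+N$ |

- *Tensor RPCA.* For bounded $\mu$ and $r$, the time in Theorem 1 is nearly linear in the $\Theta(ns)$ degrees of freedom, for every pattern of ranks.
- *Robust tensor completion.* Theorems 2 and 3 need only the averaged incoherence condition. They give entrywise bounds and cover tensors of any order, which are two of the directions left open by Wu.
- *Tensor regression.* A suitable design allows decoding in time $\widetilde O(rsn)$ per round with no incoherence assumption.
- *Optimality.* The corruption level is optimal up to a constant. The sample size in Theorem 2 is optimal up to logarithms.

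### 1.3 Related Work

**Low-rank tensor estimation using t-SVD.** Nuclear norm programs have guarantees for completion and RPCA (Zhang and Aeron, 2017; Lu et al., 2020). Song et al. (2020) obtained a convex sample bound proportional to $s$ without outliers. These programs operate on the full array. Randomized factorizations and cross sampling reduce the work in the first two modes (Tarzanagh and Michailidis, 2018; H. Cai et al., 2026). We know of no earlier t-SVD estimator whose time is polylogarithmic in $N$.

**Fast and robust matrix completion.** Alternating outlier removal with spectral truncation at decreasing thresholds goes back to Netrapalli et al. (2014). Jain and Netrapalli (2015) controlled entrywise errors through powers of the sampling noise. Cherapanamjeri et al. (2017) combined these ideas to tolerate a fraction $c/(\mu r)$ of outliers with $\widetilde O(\mu^2r^2n)$ samples. Chen et al. (2013) treated errors and erasures by convex programming under an additional joint incoherence condition.

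Near-optimal nonconvex completion of uncorrupted matrices was obtained recently (J.-F. Cai et al., 2026; see also arXiv:2612.47139). We claim priority neither for that case nor for tracking spectral, row and entrywise errors together over decreasing scales. The use of row norms follows Chen (2015), and our leave-one-out step follows the approach of Abbe et al. (2020). For $N=1$, Theorem 2 reduces the sample size of Cherapanamjeri et al. from quadratic to linear in $\mu r$.

**Sublinear algorithms.** We borrow the following tools.

- Frequency hashing and phase decoding come from sparse Fourier transforms (Gilbert et al., 2005; Hassanieh et al., 2012).
- Sampling at several accuracies follows Andoni et al. (2011).
- Estimating Schatten norms by closed walks follows Khetan and Oh (2019).
- Rounding with a random shift in order to reuse randomness is due to Saks and Zhou (1999).

Composing a sparse Fourier transform with matrix completion does not by itself give Theorem 1. The slice of largest rank forces about $nr$ tubes to be visited, and each can contain order $s$ frequencies, so resolving them takes $nrs$ entries. Our estimates leave most frequencies of a tube unresolved, and we show that the resulting aliasing is harmless.

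### 1.4 Paper Organization

Section 2 fixes notation, and Section 3 states the algorithm and results. Section 4 reduces the theorems to seven lemmas. Section 5 discusses limitations, and the appendices complete the proofs.

## 2 Notations and Preliminaries

Write $n=\max(n_1,n_2)$, $n'=\min(n_1,n_2)$ and $\mathrm e(x)=\exp(2\pi\mathrm ix)$. The map $\operatorname{clip}_\zeta$ projects each entry onto the complex disc of radius $\zeta$. The letters $C$ and $c$ denote sufficiently large and small absolute constants.

The algorithm reduces the error from $\tau_0$ to $\epsilon<\tau_0$. Put
$$T=\lceil\log_2(\tau_0/\epsilon)\rceil,\qquad \Gamma=3nNT,\qquad L=\log\Gamma .$$
The notation $\widetilde O$ hides powers of $L$. *With high probability* (w.h.p.) means with failure probability at most $\Gamma^{-A}$, where the constant $A$ can be made as large as desired by adjusting other constants. Union bounds over polynomially many events are therefore implicit. Running times are expected numbers of exact arithmetic operations, with a dense $b\times n$ SVD charged $O(nb^2)$.

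### 2.1 Tensor Singular Value Decomposition

Let $\Phi$ be a unitary $N\times N$ matrix. The transformed slices of $\mathcal X$ are
$$\bar X_\omega=\sum_t\Phi_{\omega t}\,\mathcal X(:,:,t),$$
and the t-SVD consists of their SVDs. Put $\nu=N\max_{\omega,t}|\Phi_{\omega t}|^2$, so that $\nu=1$ for the DFT and $\nu\le2$ for the cosine transform. For a tensor of higher order, we merge all modes after the second and use the multidimensional DFT.

A *family* $B=(B_\omega)$ has one matrix per frequency. Products and adjoints are taken slice by slice, and $\|B\|=\max_\omega\|B_\omega\|$. We identify a tensor with its family of transformed slices.

### 2.2 Standard Facts

**(F1)** Let $Z_e$ be independent centred matrices of dimensions at most $\Gamma^{O(1)}$, with $\|Z_e\|\le R$. Suppose that $\|\sum\mathbb EZ_eZ_e^H\|$ and $\|\sum\mathbb EZ_e^HZ_e\|$ are at most $\sigma^2$. Then w.h.p. $\|\sum Z_e\|\le C(\sigma\sqrt L+RL)$ (Tropp, 2012).

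**(F2)** A standard complex Gaussian matrix of dimensions at most $\Gamma$ and its pseudoinverse have norm at most $\Gamma^C$ w.h.p. For any matrix $B$ of such dimensions, $O(L)$ steps of the randomly started power method w.h.p. return a number in $[\|B\|/2,\|B\|]$.

**(F3)** The Vandermonde matrix $(z_j^l)_{0\le l<h,\,1\le j\le a}$ and its transpose can be applied to a vector in $O((a+h)\log^2(a+h))$ operations (Pan, 2001).

## 3 Main Results

### 3.1 Models and Assumptions

Let $\bar X_{\star,\omega}=U_\omega\Sigma_\omega V_\omega^H$ be compact SVDs of rank $r_\omega\ge0$.

**Definition 1 (Incoherence).** For $1\le d_0\le d\le nN$, the tensor $\mathcal X_\star$ is *$(d,d_0)$-incoherent* if, for every $i$,
$$\sum_\omega\|U_\omega(i,:)\|^2\le\frac d{n_1},\qquad \max_\omega\|U_\omega(i,:)\|^2\le\frac{d_0}{n_1},$$
and the same bounds hold for $V_\omega$ with $n_2$ in place of $n_1$.

Summing over $i$ gives $s\le d$ and $r\le d_0$. The choice $d_0=d$ is always allowed and leaves only the averaged condition. If each slice is $\mu$-incoherent in the usual matrix sense, we may take $d=\mu s$ and $d_0=\mu r$.

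Wu's condition with parameter $\mu_{\mathrm W}$ implies the averaged condition with $d=\mu_{\mathrm W}s/N$. In particular it forces $\mu_{\mathrm W}\ge N$. The table substitutes $\mu_{\mathrm W}=\mu N$.

**Definition 2 (Corruption).** The data are $\mathcal Y=\mathcal X_\star+\mathcal S_\star+\mathcal W$, fixed before any sampling. In each horizontal and each lateral slice, at most a fraction $\alpha$ of the entries of $\mathcal S_\star$ are nonzero, and the entries of $\mathcal W$ have mean absolute value at most $w$.

This is weaker than sparsity in every fibre, since entire tubes or frames may be corrupted. Throughout, $\mathcal X_\star$ is $(d,d_0)$-incoherent and
$$\|\mathcal X_\star\|\le\tau_0,\qquad \alpha\le\frac{c}{\nu d},\qquad w\le\frac{c\,\epsilon}{\sqrt{\nu n_1n_2N}}. \tag{1}$$

**Definition 3 (Accuracy).** A tensor $\mathcal X$, given by the factors of its nonzero slices, is *$\epsilon$-accurate* if $\operatorname{rank}\bar X_\omega\le r_\omega$ for all $\omega$ and
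$$\|\mathcal X-\mathcal X_\star\|\le\epsilon,\qquad \|\mathcal X-\mathcal X_\star\|_F\le\sqrt{2s}\,\epsilon,\qquad \|\mathcal X-\mathcal X_\star\|_\infty\le\frac{\sqrt\nu\,d\,\epsilon}{\sqrt{n_1n_2N}} .$$

Once $\epsilon$ is below the least nonzero singular value, such a tensor has exactly the right ranks.

**Algorithm 1 (SparseTSVD).** The inputs are $d,d_0,\tau_0,\epsilon$. Draw $K$ independent sample sets, where $K=O(L)$ is even. Set $\mathcal X=0$ and $\tau=\tau_0$. While $\tau>\epsilon$, perform the following round with the next sample set.

1. *Clip.* Put $\theta=\tau/120$ and $\zeta=\sqrt\nu\,d\tau/\sqrt{n_1n_2N}$. Define $\mathcal G=\operatorname{clip}_\zeta(\mathcal Y-\mathcal X)$, which is evaluated only at sampled positions.
2. *Locate.* Compute a list $\mathcal L$ of frequencies, and add every $\omega$ with $\bar X_\omega\ne0$.
3. *Estimate.* For $\omega\in\mathcal L$, compute a sparse estimate $\widehat G_\omega$ of the residual slice.
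4. *Truncate.* For $\omega\in\mathcal L$, replace $\bar X_\omega$ by an approximate truncation of $\bar X_\omega+\widehat G_\omega$ to singular values at least $\theta$ (Lemma 8). Halve $\tau$.
5. *Recycle.* If all $K$ sets have been used and $\tau>\epsilon$, replace $\mathcal X$ by its random rounding $\mathcal R_\tau(\mathcal X)$ (Lemma 3). Multiply $\tau$ by $2^{K/2}$ and return to the first sample set.

The variants differ only in Steps 2 and 3.

### 3.2 Tensor RPCA

Let $\Phi$ be the DFT on $\mathbb Z_N$. A *probe of length $h$* of a tube $g$ of $\mathcal G$ draws a uniform unit $a$ of $\mathbb Z_N$ and a uniform $y\in\mathbb Z_N$. It gives access to
$$u_y(x)=\frac{\sqrt N}{h}\sum_{l=0}^{h-1}g(y+al)\,\mathrm e(-lx).$$

*Estimation by hashing.* Put
$$h=\lceil CLd/d_0\rceil,\qquad \lambda=CLd_0/n',\qquad \zeta_0=d_0\tau/\sqrt{n_1n_2}.$$
Each tube $(i,j)$ is offered $\lceil\lambda\rceil$ independent probes, each performed with probability $\lambda/\lceil\lambda\rceil$. A performed probe adds $z_\omega/\lambda$ to $\widehat G_\omega(i,j)$, where
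$$z_\omega=\operatorname{clip}_{2\zeta_0}\big(\mathrm e(-\omega y/N)\,u_y(a\omega/N)\big).$$

*Location by voting.* Use the levels $b=d/d_0,\,2d/d_0,\,4d/d_0,\dots$, ending at the first one that exceeds $4d\tau^2/\theta^2$. Let $\ell=O(L)$ be their number, and let $J=\lceil\log_2N\rceil$.

At level $b$, draw $M_b=\lceil CL^2n'd/b\rceil$ uniform tubes with replacement. Probe each with length $h=\lceil CL^2b\rceil$, using the same $a$ at the offsets $y$ and $y+2^j$ for $0\le j\le J$. For each $0\le m<h$, decode a frequency from the phases of $u_{y+2^j}(m/h)/u_y(m/h)$, as in Appendix C. Give it a vote of weight $(n_1n_2/M_b)|u_y(m/h)|^2$. List the frequencies whose total vote is at least $\theta^2/(32\ell)$.

**Theorem 1.** *Let $\Phi$ be the DFT of any length $N$, and assume (1). With hashing and voting, Algorithm 1 w.h.p. returns an $\epsilon$-accurate tensor. It reads $\widetilde O(nd)$ entries of $\mathcal Y$, at positions chosen independently of $\mathcal Y$, and runs in time $\widetilde O(nd_0d\,T)$.*

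The speed-up does not require few active frequencies. When every slice has rank $r$, a round costs $\widetilde O(\mu^2r^2nN)$, against $n_1n_2Nr$ for ScaledGD. At the other extreme, $n_1=n_2=1$ gives an $s$-sparse Fourier transform that tolerates a fraction $c/s$ of arbitrary outliers in time $\widetilde O(sT)$.

### 3.3 Robust Tensor Completion

Now $\mathcal Y$ is seen only on a set $\Omega$ that contains each position independently with probability $p$. We take $d_0=d$. A *batch of rate $q$* is a Bernoulli set $\Omega'$ of that rate, extracted from $\Omega$ as in Section 4.3. Write $\mathcal P_{\Omega'}$ for restriction to it.

*Bernoulli estimation.* Let $\widehat G$ consist of the slices of $q^{-1}\mathcal P_{\Omega'}\mathcal G$, where $q=\min\{1,C\nu dL/(n'N)\}$.

**Theorem 2.** *Let $\Phi$ be any unitary matrix, assume (1), and let*
$$p\ge\min\Big\{1,\ \frac{C\nu dL^2}{n'N}\Big\}.$$
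*With Bernoulli estimation and with all frequencies listed, Algorithm 1 w.h.p. returns an $\epsilon$-accurate tensor in time $\widetilde O(\nu nd(s+N)T)$.*

The sample size depends on the accuracy only through $\log\log(\tau_0/\epsilon)$. Random samples contain few arithmetic progressions, so avoiding a pass over all slices requires a different locator.

*Location by closed walks.* Fix $k\ge1$, and put
$$D=Ckd^{1+1/(2k)},\qquad q'=\min\{1,D/(N\sqrt{n_1n_2})\}.$$
Let $G^{(1)},\dots,G^{(2k)}$ be the families $q'^{-1}\mathcal P_{\Omega'}\mathcal G$ from $2k$ independent batches of rate $q'$. Compute, for all $\omega$ at once,
$$W_\omega=\operatorname{tr}\big(G^{(1)}_\omega G^{(2)H}_\omega\cdots G^{(2k-1)}_\omega G^{(2k)H}_\omega\big).$$
List $\omega$ if the median of $\operatorname{Re}W_\omega$ over $\lceil CL\rceil$ independent repetitions is at least $\theta^{2k}/2$.

**Theorem 3.** *Let $\Phi$ be a DFT of any dimension, and assume (1). Let $1\le k\le\log_2(2d)$ be an integer, and let*
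$$p\ge\min\Big\{1,\ \frac{Ck^2d^{1+1/(2k)}L^2}{n'N}\Big\}.$$
*With Bernoulli estimation and closed walks, Algorithm 1 w.h.p. returns an $\epsilon$-accurate tensor in time $\widetilde O\big((n(2d)^{Ck}+N)T\big)$. For $k=1$ the time is $\widetilde O\big((nd^{5/2}+d^3+N)T\big)$.*

Taking $k=\lfloor\log_2(2d)\rfloor$ uses $\widetilde O(nd)$ samples.

One should not expect polylogarithmic dependence on $N$ in Theorem 3. For the group $\mathbb Z_2^J$, with $n_1=n_2=s=1$ and random sign flips as outliers, it would give a polynomial-time algorithm for learning parity with noise.

### 3.4 Tensor Regression

**Corollary 1.** *Let $\Phi$ be the DFT. There is a random linear map with $\widetilde O(ns)$ measurements with the following property. Any fixed tensor of tubal rank at most $r$, total rank at most $s$ and norm at most $\tau_0$ is w.h.p. recovered to spectral error $\epsilon$ in time $\widetilde O(nrsT)$.*

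*Proof.* In each of the first two modes, apply independent random signs followed by the unitary DFT. A row of the transformed $U_\omega$ is a Rademacher sum of vectors whose squared norms add up to $r_\omega/n_1$. By Hoeffding's inequality in each coordinate, its squared norm is $O(r_\omega L/n_1)$ w.h.p. The same holds for $V_\omega$.

Measure the entries that Theorem 1 requests for $d=O(sL)$ and $d_0=O(rL)$. Then undo the two transforms on the output factors, in time $\widetilde O(ns)$. ∎

### 3.5 Optimality

**Proposition 1.** *Let $\Phi$ be the DFT and $n_1=n_2=n$. Let $r,b,f$ be positive integers with $rb\le n$ and $f\mid N$, and put $d=nf/b$. Consider the $(d,n/b)$-incoherent tensors of tubal rank $r$, total rank $rf$ and condition number one.*

*(a) If $\alpha\ge1/d$, they are not identifiable even from all entries of $\mathcal Y$.*

*(b) If $p\le\min\{1/2,\ d\log(rb)/(4nN)\}$, then even without corruption every estimator has, on one of them, entrywise error at least $\|\mathcal X_\star\|_\infty$ with probability at least $1/4$.*

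## 4 Proof Sketch

### 4.1 A Contracting Norm

Let $I$ be the disjoint union of the row indices $[n_1]$ and the column indices $[n_2]$. For a row index $i$, put $(m_i,m_i')=(n_1,n_2)$, and let "slice $i$" mean the horizontal slice. For a column index, reverse the dimensions and use the lateral slice.

Whenever indices range over $I$, an $n_1\times n_2$ family $E$ stands for its Hermitian dilation $\begin{pmatrix}0&E\\E^H&0\end{pmatrix}$. For a family $x$ of row vectors, and families $B$ with rows indexed by $I$, define
$$[x]=\max\Big\{\Big(\frac1d\sum_\omega\|x_\omega\|^2\Big)^{1/2},\ \max_\omega\frac{\|x_\omega\|}{\sqrt{d_0}}\Big\},\qquad \|B\|_\diamond=\max\Big\{\|B\|,\ \max_i\sqrt{m_i}\,[e_i^TB]\Big\}.$$
If the columns are also indexed by $I$, define
$$\|B\|_\sharp=\max\Big\{\|B\|_\diamond,\ \max_{i,j}\frac{\sqrt{m_im_j}}{d}\sum_\omega|B_\omega(i,j)|,\ \max_{i,j,\omega}\frac{\sqrt{m_im_j}}{d_0}|B_\omega(i,j)|\Big\}.$$
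The definitions and Cauchy–Schwarz give
$$\|B_1B_2\|_\diamond\le\|B_1\|_\diamond\|B_2\|,\qquad \|B_1B_2B_3^H\|_\sharp\le\|B_1\|_\diamond\|B_2\|\,\|B_3\|_\diamond . \tag{2}$$
If $B_\omega=0$ whenever $r_\omega=0$, then $B$ has at most $d$ nonzero slices, so
$$\|B\|_\diamond\le\sqrt n\,\|B\|,\qquad\|B\|_\sharp\le n\|B\|. \tag{3}$$

Let $F_\omega=\operatorname{diag}(U_\omega,V_\omega)$. Incoherence says that $\|F\|_\diamond\le1$.

Call $\mathcal X$ *$\tau$-close* if $\operatorname{rank}\bar X_\omega\le r_\omega$ for all $\omega$ and $\mathcal E=\mathcal X_\star-\mathcal X$ satisfies $\|\mathcal E\|_\sharp\le\tau$. By (2), the zero tensor is $\tau_0$-close. An $\epsilon$-close tensor is $\epsilon$-accurate, because $\mathcal E$ has total rank at most $2s$ and
$$|\mathcal E(i,j,t)|\le\sqrt{\nu/N}\sum_\omega|\bar E_\omega(i,j)|.$$

In every lemma about one round, $\mathcal X$ is a fixed $\tau$-close tensor, $\tau\ge\epsilon$, and $\gamma=\theta/12$.

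**Lemma 1 (Clipping).** *Write $\mathcal G=\mathcal E+\mathcal D$. Put $\delta_{ij}=\max_\omega|\bar D_\omega(i,j)|$ and $P_{ij}=\|\mathcal G(i,j,:)\|^2$. For every $i\in I$,*
$$\sum_j\delta_{ij}\le3c\tau\sqrt{m_i'/m_i},\qquad\sum_jP_{ij}\le2d\tau^2/m_i .$$

For the analysis, $\widehat G_\omega$ is defined at every frequency. We call it *admissible* if $\widehat G-\bar E=D'+\Xi$ with the following properties.

- **(A1)** $D'$ is deterministic, and $\sum_j\max_\omega|D'_\omega(i,j)|\le\frac\gamma2\sqrt{m_i'/m_i}$ for every $i$.
- **(A2)** The tubes of $\Xi$ are independent, and $\|\Xi\|\le\gamma/2$ w.h.p. Moreover, for each $i$ and each fixed family $B$ of the same shape as $F$, w.h.p.
$$\sqrt{m_i}\,[e_i^T\Xi B]\le\tfrac\gamma2\sqrt{n'}\,\max_{j\ne i}\,[e_j^TB].$$

A list is *complete* if it contains every $\omega$ with $\|\bar E_\omega\|\ge2\theta$.

**Lemma 2 (Contraction).** *With an admissible estimate and a complete list, Step 4 w.h.p. returns a $\tau/2$-close tensor.*

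**Lemma 3 (Rounding).** *There is a randomized map $\mathcal R_\tau$ such that, for each fixed $\tau$-close $\mathcal X$, w.h.p. $\mathcal R_\tau(\mathcal X)=\mathcal R_\tau(\mathcal X_\star)$ when both use the same seed. This common value is w.h.p. $\Gamma^C\tau$-close, and is computed from $\mathcal X$ in time $\widetilde O(nrs)$.*

Choose $K$ so that $2^{K/2}\ge\Gamma^C$. We claim that Algorithm 1 is correct whenever its estimates are admissible and its lists are complete w.h.p.

Call a pass through the sample sets a *cycle*. Consider an ideal run in which Step 5 outputs $\mathcal R_\tau(\mathcal X_\star)$, with a fresh seed each time. Every cycle of this run starts from a tensor that is independent of all sample sets and is w.h.p. close at the current scale. Within a cycle, each round uses a set independent of the current iterate. Lemma 2 therefore applies to every round, and a union bound covers all cycles.

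The last iterate of a cycle is independent of the next rounding seed. By Lemma 3 and induction, the actual run w.h.p. coincides with the ideal one. A full cycle uses $K$ rounds and divides $\tau$ by $2^{K/2}$, so there are at most $2T$ rounds. This proves the claim.

### 4.2 Proof Outline for Tensor RPCA

**Lemma 4.** *The hashing estimate is admissible.*

**Lemma 5.** *The voting list is complete w.h.p. and has expected size $O(dL^2)$.*

Theorem 1 follows from these lemmas, Section 4.1 and the operation count in Appendix F.

### 4.3 Proof Outline for Robust Tensor Completion

**Lemma 6.** *The Bernoulli estimate is admissible.*

**Lemma 7.** *W.h.p. the closed-walk list is complete and has size $O(d)$.*

If $p=1$, the batches can be drawn directly. Otherwise the hypotheses of Theorems 2 and 3 ensure that the rates $q_a$ of all batches in the $K$ sample sets sum to at most $p$.

Thin $\Omega$ to rate $1-\prod_a(1-q_a)$. Give each retained position an independent membership pattern from $\bigotimes_a\mathrm{Ber}(q_a)$, conditioned to be nonempty. The resulting batches are independent and have the required rates. Theorems 2 and 3 now follow from Section 4.1 and Appendix F.

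## 5 Conclusions

Robust t-SVD estimation can be done at a cost set by the total rank, at the optimal corruption level and with no dependence on conditioning. The results are theoretical: constants are not optimized and finite precision is not analysed. Three questions remain.

- *Random entries.* Can one use $\widetilde O(nd)$ random entries and time $\widetilde O((n+N)\operatorname{poly}(d))$? At that sample size, Theorem 3 is quasi-polynomial in $d$.
- *Adaptive corruption.* Our outliers may depend on $\mathcal X_\star$ but not on the sampled positions.
- *Other transforms.* Theorem 2 covers every flat unitary transform, whereas the two fast locators use Fourier structure.

## A Technical Lemmas

We repeatedly use the Schur test: the squared norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. In particular, Lemma 1 implies that a matrix dominated entrywise by $(\delta_{ij})$ has norm at most $3c\tau\le\theta$.

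### A.1 Approximate Truncation

**Lemma 8.** *Suppose that $\sigma_{r_\omega+1}(A)\le\theta/4$. Without knowing $r_\omega$, one can w.h.p. compute matrices $\widehat U,\widehat V$ with orthonormal columns, possibly none, and a diagonal $\widehat\Sigma\succeq\theta I$, such that*
$$A^H\widehat U=\widehat V\widehat\Sigma,\qquad\|A\widehat V-\widehat U\widehat\Sigma\|\le\theta/\sqrt n,\qquad\|A-\widehat U\widehat\Sigma\widehat V^H\|\le4\theta. \tag{4}$$
*The cost is $\widetilde O(r_\omega+1)$ products of $A$ or $A^H$ with a vector, and $\widetilde O(n(r_\omega+1)^2)$ further operations. The output $\widehat U\widehat\Sigma\widehat V^H$ has rank at most $r_\omega$.*

*Proof.* We use subspace iteration (Halko et al., 2011). For $b=1,2,4,\dots$, capped at $n_2$, draw an $n_2\times b$ Gaussian matrix $\Psi$. Let $\Pi$ project onto the range of $(AA^H)^mA\Psi$, where $m=\lceil CL\rceil$. Keep the singular triplets of $\Pi A$ with singular value at least $\theta$. The first identity in (4) then holds, and it implies the rank bound.

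Accept if $\|A\widehat V-\widehat U\widehat\Sigma\|_F\le\theta/\sqrt n$ and the power-method estimate of $\|A-\widehat U\widehat\Sigma\widehat V^H\|$ is at most $2\theta$. By (F2), an accepted output satisfies (4). It remains to show acceptance when $b\ge r_\omega$.

Split $A=A_1+A_2$, where $A_1$ carries the singular values that are at least $\theta/2$. Let $U_0\Sigma_0V_0^H$ be the leading rank-$r_\omega$ part of $A$. By (F2),
$$\|(AA^H)^mA\Psi(V_0^H\Psi)^\dagger-U_0\Sigma_0^{2m+1}\|\le\Gamma^C(\theta/4)^{2m+1}.$$
Keep the columns belonging to $A_1$ and divide each by the $2m$-th power of its singular value. This gives $\|(I-\Pi)A_1\|\le\xi\theta$, where $\xi=\Gamma^C4^{-m}\le1/(2n)$.

Let $x$ be the norm of the component of $\widehat V$ orthogonal to the row space of $A_1$. Let $y$ be the norm of the component of $\widehat U$ orthogonal to its column space. From $\widehat V=A^H\widehat U\widehat\Sigma^{-1}$ we get $x\le y/2$. From $\widehat U=\Pi A\widehat V\widehat\Sigma^{-1}$ we get $y\le\xi+x/2$. Hence $x\le\xi$, and
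$$\|A\widehat V-\widehat U\widehat\Sigma\|=\|(I-\Pi)A\widehat V\|\le\xi\theta+x\theta/2\le\theta/n .$$
Also $\|A-\widehat U\widehat\Sigma\widehat V^H\|\le\|(I-\Pi)A\|+\theta\le2\theta$. Both tests pass. ∎

### A.2 Concentration

**Lemma 9.** *Let $\Xi$ be a sum of independent centred terms. Suppose that each term is supported on one fixed tube and has transformed entries of modulus at most*
$$R=\frac{\tau\sqrt{n'/n}}{C_1L}.$$
*Suppose also that $\mathbb E|\Xi_\omega(i,j)|^2\le v_\omega(i,j)+v'(i,j)$ for nonnegative numbers satisfying, with $\sigma_i^2=\tau^2n'/(C_1Lm_i)$,*
$$\sum_jv'(i,j)\le\sigma_i^2,\qquad\sum_jv_\omega(i,j)\le\sigma_i^2,\qquad\sum_{j,\omega}v_\omega(i,j)\le\sigma_i^2\,d/d_0 .$$
*If the constant $C_1$ is large enough, then (A2) holds.*

*Proof.* For one frequency, the variance parameter in (F1) is at most $2\max_i\sigma_i^2\le2\tau^2/(C_1L)$. This bounds $\|\Xi\|$.

Put $\beta=\max_{j\ne i}[e_j^TB]$. The vector $e_i^T\Xi_\omega B_\omega$ has summands of norm at most $R\sqrt{d_0}\beta$ and total variance at most $2\sigma_i^2d_0\beta^2$.

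The concatenation of these vectors over $\omega$ has summands of norm at most $R\sqrt d\beta$. Its total variance is at most
$$\sum_{j,\omega}\big(v_\omega(i,j)+v'(i,j)\big)\|B_\omega(j,:)\|^2\le\frac{\sigma_i^2d}{d_0}\,d_0\beta^2+\sigma_i^2d\beta^2 .$$
Thus (F1) gives $[e_i^T\Xi B]\le C(\sigma_i\sqrt L+RL)\beta$. Finally, $\sqrt{m_i}(\sigma_i\sqrt L+RL)\le2\tau\sqrt{n'/C_1}$. ∎

### A.3 Powers of the Perturbation

**Lemma 10.** *Let $\widehat G$ be admissible, and let $Z$ be the dilation of $\widehat G-\bar E$. Then w.h.p. $\|Z\|\le\gamma$ and $\|Z^kF\|_\diamond\le(3\gamma)^k$ for all $k\ge0$.*

*Proof.* The Schur test and (A1) give $\|D'\|\le\gamma/2$, so $\|Z\|\le\gamma$. For $k>\log_2n$, the claim follows from (3). For smaller $k$, put
$$a_k=\max_i\sqrt{m_i}\,[e_i^TZ^kF],\qquad b_m=\sum_{l=0}^m\gamma^la_{m-l}.$$

Let $Z_{(i)}$ be $Z$ with row and column $i$ set to zero. It is independent of row $i$ of $\Xi$, and $\|Z_{(i)}\|\le\gamma$. Splitting walks at their first visit to $i$ gives, for $j\ne i$,
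$$e_j^TZ_{(i)}^mF=e_j^TZ^mF-\sum_{l=1}^m\big(e_j^TZ_{(i)}^{l-1}Ze_i\big)\,e_i^TZ^{m-l}F. \tag{5}$$
Hence $[e_j^TZ_{(i)}^mF]\le b_m/\sqrt{n'}$. Applying (A2) conditionally on $Z_{(i)}$ yields
$$\sqrt{m_i}\,[e_i^T\Xi Z_{(i)}^mF]\le\gamma b_m/2 .$$

Next multiply (5) by $D'(i,j)$ and sum over $j$. By (A1), the first term contributes at most $\gamma a_m/2$ to the normalized row norm. The remaining scalar coefficients satisfy $|e_i^TD'Z_{(i)}^{l-1}Ze_i|\le\gamma^{l+1}/2$. So the last display also holds with $D'$ in place of $\Xi$, and
$$\sqrt{m_i}\,[e_i^TZZ_{(i)}^mF]\le\gamma b_m .$$

Since $Z$ has zero diagonal, splitting walks at their last visit to $i$ gives
$$e_i^TZ^kF=(Z^k)_{ii}\,e_i^TF+\sum_{m=1}^k(Z^{k-m})_{ii}\,e_i^TZZ_{(i)}^{m-1}F.$$
Therefore $a_k\le\gamma^k+\sum_{m=1}^k\gamma^{k-m+1}b_{m-1}$. We have $a_0\le1$. If $a_l\le(3\gamma)^l$ for $l<k$, then $b_m\le\frac32(3\gamma)^m$ for $m<k$, and
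$$a_k\le\gamma^k\big(1+\tfrac34(3^k-1)\big)\le(3\gamma)^k.\qquad∎$$

## B Proofs for the Common Iteration

### B.1 Proof of Lemma 1

Closeness gives $\|\mathcal E\|_\infty\le\zeta$. Clipping is 1-Lipschitz and fixes $\mathcal E$, so entrywise
$$|\mathcal D|\le\min\{2\zeta,|\mathcal S_\star+\mathcal W|\}.$$
By (1), the absolute entries of $\mathcal D$ in slice $i$ sum to at most
$$(2\alpha\zeta+w)\,m_i'N\le\frac{3c\zeta m_i'N}{\nu d}.$$
Multiplying by $\sqrt{\nu/N}$ gives the first claim.

Multiplying instead by $2\zeta$ shows that slice $i$ of $\mathcal D$ has squared Frobenius norm at most $6cd\tau^2/m_i$. For $\mathcal E$ the corresponding bound is $d\tau^2/m_i$. The triangle inequality gives the second claim. ∎

### B.2 Proof of Lemma 2

Put $A_\omega=\bar X_\omega+\widehat G_\omega$. Its dilation is $M+Z$, where $M$ is the dilation of $\mathcal X_\star$ and $Z$ is as in Lemma 10. Since $\|Z\|\le\theta/4$, Lemma 8 applies on the list.

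Off the list, $\bar X_\omega=0$ and $\|A_\omega\|\le2\theta+\theta/4$, so the empty triplet satisfies (4). Thus (4) and the rank bound hold at every frequency.

Set
$$\widehat F=\operatorname{diag}(\widehat U,\widehat V),\qquad\Lambda=\begin{pmatrix}0&\widehat\Sigma\\\widehat\Sigma&0\end{pmatrix},\qquad R=(M+Z)\widehat F-\widehat F\Lambda .$$
Then $\|\Lambda^{-1}\|\le1/\theta$ and $\|R\|\le\theta/\sqrt n$. Put $\Delta=Z\widehat F-R$ and $B=F^HM\widehat F\Lambda^{-1}$. Since $FF^HM=M$,
$$\widehat F=FB+\Delta\Lambda^{-1},\qquad\|B\|\le1+\|\Delta\|/\theta\le3 .$$

Substituting into the definition of $\Delta$ and iterating gives the convergent series
$$\Delta=\sum_{k\ge0}Z^k(ZFB-R)\Lambda^{-k}.$$
We bound the terms containing $F$ by Lemma 10, using $3\gamma=\theta/4$, and those containing $R$ by (3). This gives
$$\|\Delta\|_\diamond\le\sum_{k\ge0}4^{-k}\big(\tfrac34\theta+\theta\big)\le3\theta .$$

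The new error has dilation
$$\widehat F\Lambda\widehat F^H-M=F\big(B\Lambda B^H-F^HMF\big)F^H+FB\Delta^H+\Delta B^HF^H+\Delta\Lambda^{-1}\Delta^H .$$
By (2), each of the last three terms has $\sharp$-norm at most $9\theta$. The left side has spectral norm at most $5\theta$ by (4). So the bracket in the first term has norm at most $32\theta$.

Applying (2) to that term bounds the total $\sharp$-norm by $59\theta\le\tau/2$. The large singular values of $\mathcal X_\star$ never enter this estimate. ∎

### B.3 Proof of Lemma 3

We round a two-sided sketch and reconstruct as in Tropp et al. (2017). Put $\tau'=\Gamma^{C_2}\tau$ for a large constant $C_2$. The seed consists of a uniform threshold $h\in[\tau',2\tau']$, a uniform shift $u\in[0,1]$, and independent Gaussian matrices $\Psi$ and $\Theta$ with $n_2$ and $n_1$ rows.

For a slice $X$, let $b$ be its number of singular values that are at least $h$. If $b=0$, output zero. Otherwise restrict $\Psi$ and $\Theta$ to their first $b$ columns. Round the real and imaginary parts of $X\Psi$ and $\Theta^HX$ to the grid $\tau'(u+\mathbb Z)$, obtaining $Y_1$ and $Y_2$. By a fixed rule, choose a matrix $Q$ with $b$ orthonormal columns whose span contains the columns of $Y_1$. Output
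$$Q(\Theta^HQ)^{-1}Y_2 .$$
Since $b\le r_\omega$, the total cost is $\widetilde O(nrs)$.

*Agreement.* By Weyl's inequality, $\mathcal X$ and $\mathcal X_\star$ give the same values of $b$ except with probability $2s\tau/\tau'$. Corresponding sketch entries differ by at most $\Gamma^C\tau$ w.h.p., and at most $4ns$ real numbers are rounded. The random shift separates some pair with probability at most $4ns\Gamma^C\tau/\tau'$. For large $C_2$, the outputs agree w.h.p.

*Accuracy.* Let $X$ be a slice of $\mathcal X_\star$. Let $X_b$ be its leading rank-$b$ part, with right singular vectors $V_b$. Then $\|X-X_b\|\le2\tau'$, which settles the case $b=0$. Otherwise
$$\|Y_1-X_b\Psi\|\le\Gamma^C\tau',\qquad X_b=X_b\Psi(V_b^H\Psi)^{-1}V_b^H .$$
By (F2), $\|(I-QQ^H)X\|\le\Gamma^C\tau'$ with a larger $C$. Hence $\|Y_2-\Theta^HQQ^HX\|\le\Gamma^C\tau'$, again with a larger $C$.

The matrix $\Theta^HQ$ is Gaussian because $Q$ is independent of $\Theta$. Another use of (F2) shows that the output is within $\Gamma^C\tau'$ of $X$. Inequality (3) converts this to the $\sharp$-norm. ∎

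## C Proofs for Tensor RPCA

Let $\|x\|_{\mathbb T}$ be the distance from $x$ to the nearest integer. Put $k_h(x)=h^{-1}\sum_{l<h}\mathrm e(lx)$. Fourier inversion gives
$$u_y(x)=\sum_\omega\bar g(\omega)\,\mathrm e(\omega y/N)\,k_h(a\omega/N-x). \tag{6}$$

**Lemma 11.** *Fix $\omega$, and let $x$ depend on $a$, with $\|x-a\omega/N\|_{\mathbb T}\le1/(2h)$. Let $\eta$ be $\mathrm e(-\omega y/N)$ times the sum of the terms of (6) at frequencies other than $\omega$. Then $\mathbb E\eta=0$ and $\mathbb E|\eta|^2\le C_3L\|g\|^2/h$, for an absolute constant $C_3$.*

*Proof.* Averaging over $y$ gives mean zero and removes the cross terms. Since $|k_h(z)|\le\min\{1,1/(2h\|z\|_{\mathbb T})\}$,
$$\mathbb E_y|\eta|^2\le\sum_{\omega'\ne\omega}|\bar g(\omega')|^2\min\Big\{1,\frac1{h\|a(\omega'-\omega)/N\|_{\mathbb T}}\Big\}^2 .$$
Modulo one, $a(\omega'-\omega)/N$ is uniform on the $\varphi(N')$ reduced fractions with some denominator $N'\ge2$ dividing $N$. The sum of the squared minimum over all nonzero multiples of $1/N'$ is at most
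$$2\int_0^\infty\min\{1,N'/(hz)\}^2\,dz=4N'/h .$$
The claim follows from $N'/\varphi(N')\le1+\log_2N'$. ∎

### C.1 Proof of Lemma 4

Fix a tube $(i,j)$ and suppress its indices. By Lemma 11,
$$z_\omega=\operatorname{clip}_{2\zeta_0}(\bar E_\omega+\bar D_\omega+\eta),\qquad\mathbb E\eta=0,\qquad\mathbb E|\eta|^2\le C_3LP_{ij}/h .$$
Closeness gives $|\bar E_\omega|\le\zeta_0$. Set $D'_\omega=\mathbb Ez_\omega-\bar E_\omega$ and $\Xi=\widehat G-\mathbb E\widehat G$.

*Bias.* Removing $\bar D_\omega$ changes $z_\omega$ by at most $\delta_{ij}$. Clipping changes $\bar E_\omega+\eta$ by at most $(|\eta|-\zeta_0)_+\le|\eta|^2/\zeta_0$. Therefore
$$|D'_\omega(i,j)|\le\delta_{ij}+\frac{C_3LP_{ij}}{h\zeta_0}.$$
By Lemma 1, the right side sums over $j$ to at most
$$\Big(3c+\frac{2C_3Ld}{hd_0}\Big)\tau\sqrt{m_i'/m_i}.$$
The choices of $c$ and $h$ give (A1).

*Fluctuation.* The centred contribution of an offered probe has modulus at most $4\zeta_0/\lambda=4\tau\sqrt{n'/n}/(CL)$. Also
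$$|z_\omega|\le|\bar E_\omega|+|\eta|+\min\{\delta_{ij},2\zeta_0\}.$$
Hence $\mathbb E|\Xi_\omega(i,j)|^2\le\mathbb E|z_\omega|^2/\lambda\le v_\omega(i,j)+v'(i,j)$, where
$$v_\omega(i,j)=\frac3\lambda|\bar E_\omega(i,j)|^2,\qquad v'(i,j)=\frac3\lambda\Big(\frac{C_3LP_{ij}}h+2\zeta_0\delta_{ij}\Big).$$
By closeness and Lemma 1, both have row sums at most
$$\frac{3d_0\tau^2}{\lambda m_i}=\frac{3\tau^2n'}{CLm_i}.$$
Moreover, $\sum_{j,\omega}v_\omega(i,j)$ is at most $d/d_0$ times this quantity. Lemma 9 gives (A2). ∎

### C.2 Proof of Lemma 5

*Decoding one tube.* Suppose that $|\bar g(\omega)|^2\ge\|g\|^2/b>0$. Let $m/h$ be a grid point nearest to $a\omega/N$ modulo one. At $x=m/h$, the term of (6) at $\omega$ has modulus at least $(2/\pi)|\bar g(\omega)|$.

Each of the $J+2$ offsets is uniform and independent of $a$. By Lemma 11 and Markov's inequality, with probability at least $1/2$ the remaining terms sum to at most $|\bar g(\omega)|/20$ in modulus at every offset.

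On this event, $|u_y(m/h)|^2\ge|\bar g(\omega)|^2/4$. The phase ratios also give each $2^j\omega/N$ modulo one to within $1/8$.

To decode, start from $j=J$. An estimate of $2^{j+1}\omega/N$ has two halves modulo one, at distance $1/2$ from each other. Select the half nearer to the measured value of $2^j\omega/N$. This choice is correct and halves the error. At $j=0$ the error is at most $1/(8N)$, which identifies $\omega$.

*Completeness.* Suppose that $\|\bar E_\omega\|\ge2\theta$, and put
$$x_{ij}=\min\{|\bar E_\omega(i,j)|,\ |\bar G_\omega(i,j)|\}.$$
Shrinking the entries of $\bar E_\omega$ to these moduli changes them by at most $\delta_{ij}$. It therefore changes the matrix by at most $\theta$ in norm, and so $\sum x_{ij}^2\ge\theta^2$.

Assign each tube with $x_{ij}>0$ to the least level $b$ for which $x_{ij}^2\ge P_{ij}/b$. Since $\|\mathcal G\|_F^2\le2d\tau^2$, the unassigned tubes contribute at most $\theta^2/2$. Some level $b$ thus contributes at least $\theta^2/(2\ell)$.

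Every tube of level $b$ satisfies
$$x_{ij}^2\le\frac{4d\tau^2}{nb}. \tag{7}$$
At the first level, this follows from $|\bar E_\omega(i,j)|^2\le d_0\tau^2/n$. At the others, it follows from $x_{ij}^2<2P_{ij}/b$ and $P_{ij}\le2d\tau^2/n$.

For each of the $M_b$ draws, record $x_{ij}^2$ if the tube has level $b$ and the decoding event occurs, and record zero otherwise. These variables are independent, obey (7), and have mean at least $\theta^2/(4\ell n_1n_2)$.

By Chernoff's bound and the choice of $M_b$, their average is w.h.p. at least $\theta^2/(8\ell n_1n_2)$. The total vote for $\omega$ is then at least $\theta^2/(32\ell)$.

*Size.* Parseval's identity gives
$$\sum_m|u_y(m/h)|^2=\frac Nh\sum_l|g(y+al)|^2,$$
whose mean is $\|g\|^2$. The expected total vote is therefore $\ell\|\mathcal G\|_F^2\le2\ell d\tau^2$. The expected length of the list is $O(\ell^2d)$. ∎

## D Proofs for Robust Tensor Completion

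### D.1 Proof of Lemma 6

Take $D'=\bar D$, which satisfies (A1) by Lemma 1. If $q=1$, then $\Xi=0$. Otherwise position $(i,j,t)$ contributes
$$\big(q^{-1}\mathbf 1\{(i,j,t)\in\Omega'\}-1\big)\,\mathcal G(i,j,t)\,\Phi_{\omega t}$$
to $\Xi_\omega(i,j)$. Its modulus is at most $q^{-1}\zeta\sqrt{\nu/N}=\tau\sqrt{n'/n}/(CL)$.

The variance of $\Xi_\omega(i,j)$ is at most $v'(i,j)=\nu P_{ij}/(qN)$. By Lemma 1, its row sums are at most $2\tau^2n'/(CLm_i)$. Apply Lemma 9 with $v_\omega=0$. ∎

### D.2 Proof of Lemma 7

Write $\|\cdot\|_{S_p}$ for the Schatten $p$-norm. Fix $\omega$ and put $x=\|\bar G_\omega\|_{S_{2k}}$. Independence of the batches gives $\mathbb EW_\omega=x^{2k}$.

Write $G^{(l)}_\omega=\bar G_\omega+\Xi^{(l)}$. The entries of $\Xi^{(l)}$ are independent and centred, with variance matrix $V=(1-q')P/(q'N)$. Here $P=(P_{ij})$ is $n_1\times n_2$.

Lemma 1 and the bound $P_{ij}\le N\zeta^2$ give
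$$\|P\|\le\frac{2d\tau^2}{\sqrt{n_1n_2}},\qquad\|P\|_F\le\frac{2d^{3/2}\tau^2}{\sqrt{n_1n_2}}.$$
Since $\|P\|_{S_{2k}}\le\|P\|_F^{1/k}\|P\|^{1-1/k}$, we obtain
$$v:=\|V\|_{S_{2k}}\le\frac{2d^{1+1/(2k)}\tau^2}{D}\le\frac{\theta^2}{10^4k}.$$

*Variance.* Expand $W_\omega$ according to the set $\mathcal J\subseteq[2k]$ of positions occupied by noise. Terms for different sets are orthogonal. For nonempty $\mathcal J$, the noise factors are cyclically separated by deterministic products $B_1,\dots,B_{|\mathcal J|}$. Let their lengths be $l_1,\dots,l_{|\mathcal J|}$, with an empty product equal to the identity.

By independence of the entries, the second moment of this term is again a trace. Each noise factor is replaced by $V$ or $V^T$, and each $B_j$ by the matrix $B_j'$ of its squared moduli.

The matrix $B_j'$ is a submatrix of the Kronecker product of $B_j$ with its complex conjugate. Hence
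$$\|B_j'\|_{S_{2k/l_j}}\le\|B_j\|_{S_{2k/l_j}}^2\le x^{2l_j},$$
where the operator norm is used if $l_j=0$. Hölder's inequality bounds the second moment by $v^{|\mathcal J|}x^{2(2k-|\mathcal J|)}$. Summing over $\mathcal J$ and putting $x_+=\max\{x,\theta\}$ gives
$$\mathbb E|W_\omega-x^{2k}|^2\le(x_+^2+v)^{2k}-x_+^{4k}\le3\cdot10^{-4}x_+^{4k}.$$

*Conclusion.* By Chebyshev's inequality and median amplification, w.h.p. every median is within $x_+^{2k}/4$ of $x^{2k}$. If $\|\bar E_\omega\|\ge2\theta$, then $x\ge\|\bar G_\omega\|\ge\theta$, so $\omega$ is listed.

Conversely, a listed frequency has $\|\bar G_\omega\|_F\ge x\ge\theta/2$. Since $\|\mathcal G\|_F^2\le2d\tau^2$, there are $O(d)$ such frequencies. ∎

## E Proof of Proposition 1

Choose $r$ disjoint blocks of $b$ indices. Let $\mathcal X(i,j,t)=1$ if $i$ and $j$ lie in the same block and $t\equiv i+j\pmod f$. Let all other entries vanish.

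The only nonzero transformed slices are at the $f$ multiples of $N/f$. On each block, such a slice has entries $(\sqrt N/f)\,\mathrm e(-\omega(i+j)/N)$. It thus has $r$ equal singular values, and its matrices of singular vectors have squared row norms at most $1/b$.

So $\mathcal X$ belongs to the stated class. The same is true of $2\mathcal X$ and of every tensor obtained by changing the signs of horizontal slices. Each nonzero horizontal or lateral slice has $bN/f=nN/d$ nonzero entries.

For (a), the pairs $(\mathcal X,0)$ and $(2\mathcal X,-\mathcal X)$ are both allowed and produce the same data.

For (b), give the $rb$ nonzero horizontal slices independent uniform signs. Their supports are missed independently, each with probability
$$(1-p)^{nN/d}\ge e^{-2pnN/d}\ge(rb)^{-1/2}.$$
Some support is therefore missed with probability at least $1-e^{-1}$. The corresponding sign is then uniform given the data, so the entrywise error is at least one with conditional probability at least $1/2$. Averaging over the signs proves the claim. ∎

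## F Computational Complexity of Algorithm 1

A close iterate has total rank at most $s$. One entry, or all Fourier coefficients of one tube, can therefore be computed in $\widetilde O(s)$ operations. For a general $\Phi$, we assume access to its entries. Bernoulli sets are generated, or thinned from a stored list, by skipping geometrically distributed gaps.

Suppose that each $\widehat G_\omega$ has at most $M$ nonzero entries. By Lemma 8, Step 4 costs
$$\widetilde O\big((M+nr)(s+|\mathcal L|)\big). \tag{8}$$
This dominates the cost of rounding. On the failure events, the data-dependent work is still polynomial in $\Gamma$, so they contribute negligibly to expected times.

**Theorem 1.** Hashing performs $\widetilde O(nd_0)$ probes of length $\widetilde O(d/d_0)$. Voting performs $\widetilde O(nd/b)$ probes of length $\widetilde O(b)$ at each level $b\ge d/d_0$. One sample set therefore contains $\widetilde O(nd)$ positions, arranged in $\widetilde O(nd_0)$ progressions. The same bounds hold for all $K$ sets together.

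By (F3), evaluating the iterate on a progression of length $h$ costs $\widetilde O(s+h)$. Evaluating $u_y$ at all listed frequencies costs $\widetilde O(|\mathcal L|+h)$. The grid values and their decoding cost $\widetilde O(h)$.

Lemma 5 and (8), with $M=\widetilde O(nd_0)$, now give $\widetilde O(nd_0d)$ per round.

**Theorem 2.** A batch has $M=\widetilde O(\nu nd)$ positions. Evaluating the residual, forming all sparse slices and truncating them cost $\widetilde O(\nu nd(s+N))$ per round.

**Theorem 3.** Evaluating the residual on the location batches costs $\widetilde O(nDs)$.

The trace $W_\omega$ is a sum over closed walks that use one sampled position from each batch. If these positions have third coordinates $t_1,\dots,t_{2k}$, the summand depends on $\omega$ only through the character at
$$t_1-t_2+\dots+t_{2k-1}-t_{2k}.$$
Accumulate the weights of the walks in an array indexed by this group element. One fast Fourier transform then gives every $W_\omega$ in $O(N\log N)$ further operations.

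To enumerate the closed walks, list their two halves and join them at common endpoints. Independence of the batches shows that the expected number of partial walks of length $l$ is at most $nD^l$. The expected number of closed walks is $(n_1n_2)^k(q'N)^{2k}\le D^{2k}$.

Together with Lemma 7 and (8), a round costs
$$\widetilde O\big(ndD+nD^k+D^{2k}+N\big).$$
Substituting $D=Ckd^{1+1/(2k)}$ gives both stated bounds. In all three theorems there are at most $2T$ rounds. ∎
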